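# How Many Kinds of Neighborhood Can Coexist? Phase Rules for a Multi-class Schelling Game with Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent multi-class Schelling game [1] segregates in close analogy with a liquid mixture. By that analogy, $K$ classes should form at most $K+1$ kinds of neighborhood. We show that the congestion cost in the game leads to a different rule. For $K\ge2$ classes with identical preferences and a common equilibrium utility, we classify the locally stable phases and prove that the largest number that can coexist is exactly $\max\{2^K,K^2+1\}$. If the phases must also maximize the game-theoretic potential, the largest number is exactly $\max\{K^2,\binom{K+1}{\lfloor (K+1)/2\rfloor}\}$. For two classes, these numbers are five and four. For arbitrary fixed preferences and utilities, the number of stable phases averaged over the block size is at most $2^K$. This bound is sharp, although $5\cdot2^{K-2}$ phases can occur at a particular block size. Densities are treated as continuous throughout.

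## I. Introduction

A segregated city usually has more than two kinds of neighborhood. Some are dominated by one group, some are shared by several, and some are thinly populated. Schelling's model [2] and its block versions [3] explain why a uniform population breaks up. It is natural to ask how much variety the same mechanism can sustain afterwards.

Venkatasubramanian et al. [1] study a block game in which agents value the company of their own class, pay a quadratic congestion cost, and compete for vacancies. At *arbitrage equilibrium*, each class has the same utility in every block. For two identical classes at a common utility, with one choice of affinity and no congestion, they find five candidate phases and argue that three are stable. In this work, we ask how many stable phases are possible over all parameter values, for any number $K$ of classes.

In a liquid, coexisting phases have equal chemical potentials and equal pressures. Counting these equations gives the Gibbs bound $K+1$, even for metastable states [4], although tuned interactions can exceed it [5]. Blocks have fixed sizes, so the game has no pressure equation, and this count gives no bound.

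The closest exact results concern quadratic interactions, which here means zero congestion. Külske and Meißner [6] showed that the three-state mean-field Potts model in an arbitrary field has up to four local minima. Okahara and Kobayashi [7], working on Gaussian mixtures, allowed unequal couplings. Their bound of three for a right triangle corresponds to the two-class game without congestion.

Congestion makes each class bistable by itself. It is familiar from chains of bistable springs [8] that such elements have exponentially many joint states, and that at most one element can lie on its unstable branch. We borrow that observation, together with the reduction to scalar sums of branches that is also used in [7].

The difficulty is to count the states in which one class does lie on its unstable branch. We do so with an integral formula for the sum of the slopes of the three branches. These states can outnumber the others, so the exact answer exceeds $2^K$ for $K=2,3,4$. We are not aware of earlier sharp counts for the game with congestion.

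## II. Mathematical Formulation: Stable Phases at Arbitrage Equilibrium

A block is described by the class densities $\rho=(\rho_1,\dots,\rho_K)$, with vacancy $v=1-\sum_c\rho_c$. Following [1], the effective utility of class $c$ is

$$
h_c(\rho)=g_c(\rho_c)+\ln v,\qquad g_c(s)=\alpha_cs-\beta_cs^2-\ln s ,
\tag{1}
$$

where $\alpha_c>0$ measures affinity and $\beta_c\ge0$ measures congestion. We have $h_c=\partial\phi/\partial\rho_c$ for the potential

$$
\phi(\rho)=\sum_c\Big(\frac{\alpha_c\rho_c^2}{2}-\frac{\beta_c\rho_c^3}{3}-\rho_c\ln\rho_c\Big)-v\ln v .
\tag{2}
$$

Given utilities $h_1^*,\dots,h_K^*$, a *phase* is a solution of $h_c(\rho)=h_c^*$ for all $c$, with all $\rho_c>0$ and $v>0$. It is *stable* if the Hessian form

$$
\sum_c g_c'(\rho_c)\,\xi_c^2-\frac1v\Big(\sum_c\xi_c\Big)^2
\tag{3}
$$

is negative semidefinite, and *strictly stable* if the form is negative definite.

Reference [1] uses the Hessian to predict the onset of segregation, but tests coexisting phases by the signs of its individual entries. The latter test is weaker. For $\alpha=5$ and $\beta=0$, the composition $(1/4,1/4)$ passes it, yet separates in the simulations of [1]. The following lemma shows that (3) is the appropriate test for a city with many blocks.

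**Lemma 1.** *Fix positive class populations that leave some sites vacant. At a local maximum of the total potential $\sum_i\phi(\rho^{(i)})$, all blocks are phases for the same $h_1^*,\dots,h_K^*$. All but at most $K$ blocks are stable, and any composition found in two blocks is stable. Conversely, filling the blocks with strictly stable phases that share their utilities gives a strict local maximum for the resulting populations.*

We next describe $g$, dropping the class index. If $0<8\beta<\alpha^2$, then $g'$ vanishes at

$$
\rho_\pm=\frac{\alpha\pm\sqrt{\alpha^2-8\beta}}{4\beta},
$$

and is positive exactly between these points. We call a class *low* if its density is at most $\rho_-$, *high* if it is at least $\rho_+$, and *middle* otherwise. Every pair $0<\rho_-<\rho_+$ arises, from $\alpha=1/\rho_-+1/\rho_+$ and $2\beta=1/(\rho_-\rho_+)$. With $\tau_\pm=g(\rho_\pm)$ and $r=\rho_+/\rho_-$,

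$$
\tau_+-\tau_-=\tfrac12(r-1/r)-\ln r .
\tag{4}
$$

If $\beta=0$, we put $\rho_-=1/\alpha$ and $\rho_+=\tau_+=\infty$. If $\alpha^2\le8\beta$, then $g$ is strictly decreasing and we regard the class as always low.

**Lemma 2.** *A phase with no middle class is stable, and strictly so if all $g_c'(\rho_c)<0$. A phase with two or more middle classes is unstable. A phase with exactly one middle class $b$ is stable if and only if $g_c'(\rho_c)<0$ for all $c\ne b$ and*

$$
\frac1{g_b'(\rho_b)}\ \ge\ v+\sum_{c\ne b}\frac1{|g_c'(\rho_c)|}.
\tag{5}
$$

*It is strictly stable if, in addition, (5) is strict.*

Both lemmas are proved in Appendix A.

## III. Coexistence of Identical Classes: Parametric Regimes

In this section and the next, there are $K\ge2$ classes with the same $\alpha$, the same $\beta$, and the same utility $h^*$. This is the situation emphasized in [1], in which all agents are equally happy.

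We say that a phase has type $A_j$ if $j$ classes are high and the rest are low. It has type $B_j$ if one class is middle, $j$ are high, and the rest are low. By Lemma 2, every stable phase has one of these types. Permuting the classes turns one phase of type $A_j$ into $\binom Kj$ phases, and one of type $B_j$ into $K\binom{K-1}{j}$ phases.

**Theorem 1.** *Consider $K\ge2$ identical classes at a common utility. Apart from the exception below, there is at most one stable phase of each type up to permutation, and the types that occur all belong to a single row of this table.*

| Regime | Possible types | Number of stable phases |
|---|---|---|
| (a) | $A_j$, for consecutive values of $j$ | at most $2^K$ |
| (b) | $A_0,\ B_0$ | at most $K+1$ |
| (c) | $A_0,\ A_1,\ B_1$ | at most $K^2+1$ |
| (d) | $B_{K-1},\ A_K$ | at most $K+1$ |

*The exception is that for $K=2$ there may instead be exactly four stable phases, all of type $B_1$. If $\beta=0$, row (b) applies.*

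*The maximum number of stable phases over all $\alpha,\beta,h^*$ is*

$$
\max\{2^K,\ K^2+1\},
$$

*and it is attained by strictly stable phases.*

### Reduction to one variable

Put $\tau=h^*-\ln v$. In a phase, every density solves $g(\rho_c)=\tau$, the vacancy is $v=e^{h^*-\tau}$, and together they sum to one. If $\alpha^2\le8\beta$, this sum strictly decreases in $\tau$ and there is only one phase.

Assume now that $0<8\beta<\alpha^2$. Let $x(\tau)$, $y(\tau)$ and $z(\tau)$ be the low, middle and high inverse branches of $g$. They are defined on $[\tau_-,\infty)$, $[\tau_-,\tau_+]$ and $(-\infty,\tau_+]$, respectively. We have $x=y$ at $\tau_-$ and $y=z$ at $\tau_+$. Phases of types $A_j$ and $B_j$ correspond to solutions of $V_j=1$ and $E_j=1$, the latter with $\tau_-<\tau<\tau_+$, where

$$
V_j=v+jz+(K-j)x,\qquad E_j=v+y+jz+(K-1-j)x .
$$

Each $V_j$ is strictly decreasing. Thus type $A_j$ occurs at most once, and it occurs exactly when

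$$
V_j(\tau_+)\le1\le V_j(\tau_-).
\tag{6}
$$

Here the first inequality is omitted for $j=0$ and the second for $j=K$. Since $V_j(\tau_\pm)$ increases with $j$, the admissible values of $j$ are consecutive.

By Lemma 2, a solution of $E_j=1$ is stable exactly when $E_j'\ge0$. The next lemma, proved in Appendix B, controls this derivative.

**Lemma 3.** *On $(\tau_-,\tau_+)$, put $p=-x'>0$ and $q=-z'>0$. Then*

$$
y'=p+q+I,\qquad I(\tau)=\int_0^\infty\frac{dt}{(\tau+\alpha t+\beta t^2+\ln t)^2+\pi^2}.
\tag{7}
$$

*Moreover:*

1. *$e^\tau I$ is strictly increasing and strictly convex;*
2. *$e^\tau p$ is decreasing and convex;*
3. *$e^\tau q$ and $e^\tau(q-I)$ are positive and strictly increasing.*

*The same statements hold for $\beta=0$ if $q$ is defined to be $1/\alpha$.*

### Proof of the classification

Equation (7) gives

$$
e^\tau E_j'=e^\tau I-e^{h^*}-(j-1)\,e^\tau q-(K-2-j)\,e^\tau p .
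\tag{8}
$$

Call a solution $\tau$ of $E_j=1$ an *upper root* if $E_j>1$ on $(\tau,\tau_+]$, and a *lower root* if $E_j<1$ on $[\tau_-,\tau)$. Each $E_j$ has at most one root of each kind. Lemma 3 gives four cases.

- If $2\le j\le K-2$, then (8) is negative because $q>I$. Type $B_j$ is never stable.
- If $j=0$, or if $j=1$ and $K\ge3$, then (8) is strictly increasing. Every stable root is an upper root.
- If $j=K-1$ and $K\ge3$, then (8) equals $e^\tau p-e^{h^*}-e^\tau(q-I)-(K-3)e^\tau q$, which is strictly decreasing. Every stable root is a lower root.
- If $j=1$ and $K=2$, then (8) equals $e^\tau(I+p)-e^{h^*}$, which is strictly convex. If it is nonnegative at a point, it is positive on the whole of at least one side of that point. Every stable root is an upper or a lower root.

Suppose that $E_j$ has an upper root. Then $V_{j+1}(\tau_+)=E_j(\tau_+)>1$. A phase with at least $j+1$ high classes would have $\tau\le\tau_+$, so its densities and vacancy would sum to at least $V_{j+1}(\tau_+)$. Hence no phase has more than $j$ high classes.

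Suppose that $E_{K-1}$ has a lower root. Then $V_{K-1}(\tau_-)=E_{K-1}(\tau_-)<1$. A phase with a low class would have $\tau\ge\tau_-$, so its densities and vacancy would sum to at most $V_{K-1}(\tau_-)$. Hence no phase has a low class.

The table now follows. If no phase of type $B$ is stable, we are in (a). If type $B_0$ is stable, there are no high classes, which gives (b). If $E_{K-1}$ has a stable lower root, only types $B_{K-1}$ and $A_K$ remain. This gives (d), unless $K=2$ and $E_1$ also has a different stable upper root. That root excludes $A_2$ and gives the exception. In the remaining case, the only stable root is an upper root of $E_1$, which gives (c).

For $\beta=0$, only types $A_0$ and $B_0$ exist. The monotonicity of $V_0$ and of (8) for $j=0$ shows that each is stable at most once. $\square$

### Proof that the maximum is attained

For $2^K$ phases, take

$$
\alpha=12K,\qquad\beta=10K^2,\qquad h^*=\tau_- .
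$$

Then $\rho_+=1/(2K)$ and $r=5$. We have $v(\tau_-)=1$, and (4) gives $v(\tau_+)=5e^{-12/5}<1/2$. Both inequalities in (6) are therefore strict for every $j$, and all $2^K$ phases are strictly stable.

For $K^2+1$ phases, fix $K$ and take

$$
\alpha=\beta+2,\qquad h^*=\tau_-,\qquad \beta\ \text{large}.
$$

Then $\rho_-=1/\beta$, $\rho_+=1/2$, $\tau_-=1+1/\beta+\ln\beta$ and $\tau_+=\beta/4+1+\ln2$. The low branch satisfies

$$
x=e^{\alpha x-\beta x^2-\tau}\le e^{2-\tau}.
\tag{9}
$$

On $[\tau_+-1,\tau_+]$, the quantities $v$, $x$ and $p=x/(1-\alpha x+2\beta x^2)$ are therefore exponentially small in $\beta$. The range $1\le t\le2$ in (7) gives $I\ge\kappa\beta^{-2}$ there, for a constant $\kappa>0$. Hence

$$
E_1'=I-v-(K-3)p\ge\tfrac12\kappa\beta^{-2}\qquad\text{on }[\tau_+-1,\tau_+).
$$

On the other hand, $E_1(\tau_+)=1+v+(K-2)x$ exceeds one by an exponentially small amount. Thus $E_1=1$ has a strictly stable root in this interval.

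At that root, $V_0<V_1<E_1=1$. At $\tau_-$, both $V_0$ and $V_1$ exceed one. So types $A_0$ and $A_1$ also occur and are strictly stable. The total is $1+K+K(K-1)=K^2+1$. $\square$

As a numerical illustration, not used in the proofs, take $K=2$, $\alpha=52$, $\beta=50$ and $h^*=5$. The five stable phases are approximately

$$
(0.012,\,0.012),\qquad(0.881,\,0.001),\qquad(0.545,\,0.455),
$$

and the mirror images of the last two. The shared blocks are almost full, with $v\approx10^{-4}$.

## IV. Maximization of Potential: Binodal Phases

The phases of Theorem 1 may be metastable. The supplement of [1] also considers the large-city problem of maximizing $\sum_i n_i\phi(\rho^{(i)})$ over compositions and volume fractions $n_i$, at fixed mean densities. Following its terminology, we call a global maximizer of

$$
\Psi(\rho)=\phi(\rho)-h^*\sum_c\rho_c
$$

on the closed simplex a *binodal phase* at utility $h^*$. The logarithmic terms keep these maximizers in the interior, so they are stable phases.

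Any mixture of binodal phases solves the large-city problem for its own mean densities. Conversely, suppose the mean densities are equal. Averaging over permutations shows that the concave envelope of $\phi$ has a supporting hyperplane there with slope $(h^*,\dots,h^*)$. Every optimal mixture then consists of binodal phases. In this case, the common utility is automatic.

**Theorem 2.** *For $K\ge2$ identical classes at a common utility, the maximum number of binodal phases over all $\alpha,\beta,h^*$ is*

$$
\max\left\{K^2,\ \binom{K+1}{\lfloor (K+1)/2\rfloor}\right\}.
$$

The upper bound rests on an exchange argument.

**Lemma 4.** *There are no two binodal phases $\rho,\rho'$ such that at least two classes are low in $\rho$ and not low in $\rho'$, while every other class is low in both or high in both.*

*Proof.* Suppose otherwise, and split the classes that leave the low branch into nonempty sets $T_1$ and $T_2$. Put

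$$
d_i=\sum_{c\in T_i}(\rho_c'-\rho_c)>0,\qquad \lambda_i=\frac{d_i}{d_1+d_2}.
$$

Let $\sigma^{(i)}$ agree with $\rho'$ on $T_i$, with $\rho$ on $T_{3-i}$, and with $(1-\lambda_i)\rho+\lambda_i\rho'$ on all other classes. Its vacancy is $(1-\lambda_i)v+\lambda_iv'>0$.

Compare $\Psi(\sigma^{(1)})+\Psi(\sigma^{(2)})$ with $\Psi(\rho)+\Psi(\rho')$ term by term. The classes in $T_1\cup T_2$ contribute equally to both. Each remaining term, including $-v\ln v$, is strictly concave on the segment being interpolated. At least one of these segments is nontrivial, since the remaining coordinates lose a total of $d_1+d_2$. As $\lambda_1+\lambda_2=1$, the first sum is strictly larger. This contradicts maximality. $\square$

*Proof of Theorem 2.* The set of binodal phases is invariant under permutations, so we may align the classes before applying Lemma 4. In regime (a), only two adjacent types $A_j$ and $A_{j+1}$ can be binodal. They contribute at most $\binom Kj+\binom K{j+1}=\binom{K+1}{j+1}$ phases. In regime (c), types $A_0$ and $B_1$ cannot both be binodal, which leaves at most $K^2$ phases. Regimes (b) and (d) and the exceptional case also have at most $K^2$ phases. Appendix C shows that the bound is attained. $\square$

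The first values are as follows.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Gibbs count $K+1$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| Binodal phases | 4 | 9 | 16 | 25 | 36 | 70 | 126 |
| Stable phases | 5 | 10 | 17 | 32 | 64 | 128 | 256 |

The binodal phases exceed the Gibbs count because of the symmetry between the classes. An optimal city can contain all of them, but by Carathéodory's theorem the same optimum can also be reached with at most $K+1$.

## V. Coexistence of Unequal Classes: Mathematical Analysis

We now allow each class its own $\alpha_c$, $\beta_c$ and $h_c^*$. In [1], the utility is first written in head counts for a block of $M$ sites. That form is (1) with $v=M-\sum_c\rho_c$. Dividing the counts by $M$ recovers the density model with parameters $\alpha_cM$ and $\beta_cM^2$.

We keep the head-count parameters and the utilities fixed, and let $n(M)$ be the number of stable phases at the real block size $M>0$. Lemma 2 holds unchanged.

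**Theorem 3.** *Fix any $\alpha_c>0$, $\beta_c\ge0$ and $h_c^*$. Suppose that $K_0$ classes have $\beta_c=0$ and $K_1$ classes have $0<8\beta_c<\alpha_c^2$. For every $M_0>0$,*

$$
\frac1{M_0}\int_0^{M_0}n(M)\,dM\ \le\ (K_0+1)\,2^{K_1}\ \le\ 2^K .
\tag{10}
$$

*The supremum of this average over all parameters is $2^K$. However, for every $K\ge2$, there are parameters with at least $5\cdot2^{K-2}$ strictly stable phases at $M=1$.*

*Proof.* Call the set of classes that are not low the *coalition* of a phase. A class with $\beta_c=0$ is never high, so the coalition of a stable phase contains at most one such class. There are thus at most $(K_0+1)2^{K_1}$ coalitions. We show that each coalition $S$ contributes at most $M_0$ to the integral.

Write $R_c$ for the value of $\rho_+$ for class $c$. Fix $b\in S$, and consider the phases with coalition $S$ in which $b$ is middle. Put $u=-\ln v$, solve $g_c(\rho_c)=h_c^*+u$ on the prescribed branches, and set

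$$
F(u)=e^{-u}+\sum_c\rho_c(u).
$$

This function is smooth on the open set where all these branches exist with $g_c'\ne0$. By Lemma 2, the stable phases in question are the points of that set with $F=M$ and $F'\ge0$. By the one-dimensional area formula, their contribution to the integral is

$$
\int_{\{F\le M_0,\ F'\ge0\}}F'\,du\ \le\ \int_{\{F\le M_0\}}\rho_b'\,du\ \le\ \min\Big\{R_b,\ \Big(M_0-\sum_{c\in S\setminus\{b\}}R_c\Big)_+\Big\}.
\tag{11}
$$

The first inequality holds because $\rho_b$ increases while every other term of $F$ decreases. For the second, note that $0<\rho_b<R_b$, and that every other member $c$ of $S$ occupies at least $R_c$ sites.

If $S$ contains a class with $\beta_c=0$, that class must be the middle one, and (11) is at most $M_0$. Otherwise, put $R=\sum_{c\in S}R_c<\infty$. By monotonicity, there is at most one phase with coalition $S$ and no middle class, and it requires $M>R$. If $M_0\ge R$, the whole contribution of $S$ is therefore at most

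$$
(M_0-R)+\sum_{b\in S}R_b=M_0 .
$$

If $M_0<R$, it is at most $\sum_{b\in S}\big(R_b-(R-M_0)\big)_+\le M_0$. This proves (10).

For sharpness, take identical classes with $\rho_+=\varepsilon/(2K)$ and $h^*=\tau_-$. By (4), we can choose $r$ so that $e^{\tau_--\tau_+}<\varepsilon/2$. Then $V_j(\tau_+)<\varepsilon$ and $V_j(\tau_-)>1$ for all $j$. Hence $n(M)\ge2^K$ on $[\varepsilon,1]$, and we let $\varepsilon\to0$ with $M_0=1$.

For the last assertion, we show that adding one class can double any finite collection of strictly stable phases. Choose the ratio $r$ and the utility $h^*$ of the new class so that $h^*-\ln v\in(\tau_-,\tau_+)$ for all the given phases. Keep $r$ and $h^*-\tau_-$ fixed, and set $\rho_+=\varepsilon$. By scaling, the density of the new class on either outer branch is $\varepsilon\zeta(v)$, where $\zeta$ is smooth and independent of $\varepsilon$. The equations become

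$$
g_c(\rho_c)+\ln v=h_c^*\quad(c\le K),\qquad v+\sum_{c\le K}\rho_c+\varepsilon\zeta(v)=1 .
$$

At $\varepsilon=0$, strict stability makes the Jacobian invertible. For small $\varepsilon$, the implicit function theorem gives two solutions near each old phase, one for each outer branch. In the enlarged Hessian, the old block converges to a negative definite matrix, the new off-diagonal entries stay bounded, and the new diagonal entry tends to $-\infty$. Both solutions are therefore strictly stable. Starting from the five phases of Theorem 1 and adding $K-2$ classes gives $5\cdot2^{K-2}$. $\square$

## VI. Discussion

We have determined how many phases identical, equally happy classes can form in the game of [1]. Without congestion, there is at most one mixed phase and one enclave for each class. With congestion, a class stops growing before it fills a block and leaves room for others. Every subset of the classes can then have its own kind of neighborhood. This requires strong congestion: type $A_K$ needs $K\rho_+<1$, and hence $\beta>K^2/2$. The value $\beta=10K^2$ in Section III is therefore of the right order.

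There is also a less obvious kind of neighborhood. Two identical classes can share a block unequally, with the minority on its unstable branch, and still have the same utility. Either class can be the majority, which produces the count $K^2+1$. The inequality $q>I$ explains why this does not extend to larger groups. Three or more classes above the low branch must have equal densities, unless they comprise all $K$ classes.

The examples in Theorem 1 are strictly stable, so they survive small unequal changes in the preferences and utilities. Its upper bound does rely on symmetry, since Theorem 3 exceeds it for every $K\ge4$. For general classes, we have proved a sharp bound only on average over the block size. The exact maximum at a fixed block size remains open, even for identical preferences with unequal utilities. Our results also concern the existence of equilibria, and do not say which of them is reached from a uniformly mixed city.

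## Appendix A: Stability analysis

*Proof of Lemma 1.* At a boundary state, moving toward the uniform state increases the total potential with infinite initial slope. A local maximum is therefore interior, and its Lagrange multipliers are the $h_c^*$.

Suppose that $K+1$ blocks are unstable. In each, choose $\xi^{(i)}\in\mathbb R^K$ making (3) positive. There is a nontrivial relation $\sum_it_i\xi^{(i)}=0$. The perturbation $(t_i\xi^{(i)})_i$ preserves the populations and has positive second variation, which is impossible. For two unstable blocks with the same composition, use $(\xi,-\xi)$.

In the converse direction, the first variation vanishes on perturbations that preserve the populations, and the second variation is negative definite. $\square$

*Proof of Lemma 2.* The first assertion is immediate from (3). If $b$ is middle and $g_c'(\rho_c)\ge0$ for another class $c$, then (3) is positive for $\xi_b=1$, $\xi_c=-1$ and all other entries zero.

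Otherwise, put $\xi_0=-\sum_c\xi_c$, so that $\xi_0+\sum_{c\ne b}\xi_c=-\xi_b$. The Cauchy–Schwarz inequality gives

$$
\frac{\xi_0^2}{v}+\sum_{c\ne b}|g_c'|\,\xi_c^2\ \ge\ \frac{\xi_b^2}{v+\sum_{c\ne b}1/|g_c'|},
$$

with equality attainable for each $\xi_b$. The form (3) is $g_b'\xi_b^2$ minus the left-hand side, which gives (5). It is negative for nonzero $\xi$ with $\xi_b=0$, which gives the strict version. $\square$

## Appendix B: Mathematical analysis of the three branches

We prove Lemma 3. For $\beta=0$, the branches are expressed by the Lambert $W$ function, for which related integral representations are known [9].

### The integral formula

Let $f(w)=\alpha w-\beta w^2-\operatorname{Log}w-\tau$ on $\mathbb C\setminus(-\infty,0]$, and take a positively oriented keyhole contour around the cut. On the upper and lower sides of the cut,

$$
f(-t\pm i0)=-Y(t)\mp i\pi,\qquad Y(t)=\tau+\alpha t+\beta t^2+\ln t .
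$$

The function $Y$ increases from $-\infty$ to $\infty$. In the limit, each side of the cut adds $\pi$ to the argument of $f$, and the small circle adds nothing. For $\beta>0$, the large circle adds $4\pi$. Thus $f$ has exactly three zeros, which must be $x$, $y$ and $z$.

The residues of $1/f$ at these zeros are $x'$, $y'$ and $z'$. The integrals of $1/f$ over both circles tend to zero. Therefore

$$
x'+y'+z'=\frac1{2\pi i}\int_0^\infty\Big(\frac1{Y-i\pi}-\frac1{Y+i\pi}\Big)dt=I ,
$$

which is (7). For $\beta=0$, the large circle adds $2\pi$ to the argument, so the only zeros are $x$ and $y$. It also contributes $2\pi i/\alpha$ to the integral of $1/f$. Hence $x'+y'=I+1/\alpha$, as claimed.

### The function $I$

Put $P(Y)=1/(Y^2+\pi^2)$. Direct differentiation gives $|P'|\le P/\pi$ and $P''\ge-2P/\pi^2$. It follows that

$$
P+P'>0,\qquad P+2P'+P''\ge\Big(1-\frac2\pi-\frac2{\pi^2}\Big)P>0 .
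$$

Differentiating under the integral sign proves statement 1.

Also, $dY/dt>\alpha$, and the positive functions $P$ and $P+P'$ both have integral one over $\mathbb R$. Changing variables from $t$ to $Y$ gives

$$
I<1/\alpha,\qquad I+I'<1/\alpha .
\tag{B1}
$$

### The low branch

We have $p=x/D$, where

$$
D=1-\alpha x+2\beta x^2=(1-x/\rho_-)(1-x/\rho_+).
$$

Using $x'=-p$, we obtain

$$
-(\ln p)'=\frac{1-2\beta x^2}{D^2}=\frac1D\Big(\frac1{1-x/\rho_-}+\frac1{1-x/\rho_+}-1\Big).
$$

This expression exceeds one and increases with $x$, so it decreases with $\tau$. Hence $\ln(e^\tau p)$ is decreasing and convex, which proves statement 2.

### The high branch

Let $\beta>0$. The function $|g'|$ increases beyond $\rho_+$, and $z$ decreases with $\tau$. Thus $q=1/|g'(z)|$ increases with $\tau$. From $g(y)=g(z)$,

$$
\alpha-\beta(y+z)=\frac{\ln z-\ln y}{z-y}>\frac1z .
\tag{B2}
$$

Therefore $\beta z+1/z<\alpha$, and $|g'(z)|=2\beta z+1/z-\alpha<\alpha$.

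We conclude that $q\ge1/\alpha$ and $q'\ge0$. Both also hold for $\beta=0$ by definition. With (B1), they give $q-I>0$ and $(q-I)+(q-I)'>0$, which proves statement 3. $\square$

## Appendix C: Parameters attaining the binodal bound

Fix $\alpha$ and $\beta$. Suppose that two closed subsets $C_1,C_2$ of the simplex together contain all binodal phases for all $h^*$, and that each contains one for some $h^*$. By compactness, the values of $h^*$ for which $C_i$ contains a binodal phase form a closed set. Since $\mathbb R$ is connected, both contain one at a common $h^*$.

We use this with two limits. As $h^*\to+\infty$, the binodal phases tend to the empty block. As $h^*\to-\infty$, their limit points maximize $\phi$ on the face $v=0$.

### The binomial count

For $2\le K\le6$, the binomial coefficient in Theorem 2 is smaller than $K^2$, so we may assume $K\ge7$. Take $\alpha=24K$, $\beta=40K^2$ and $j=\lfloor K/2\rfloor$. Let $C_1$ consist of the compositions with at most $j$ classes that are not low. Let $C_2$ consist of those with at least $j+1$ high classes. These sets are closed and disjoint, and by Theorem 1 they contain every stable phase.

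For large $h^*$, the binodal phases lie in $C_1$. A phase with a low class has $\tau\ge\tau_-$, so (B2) bounds its total density by $K\alpha/\beta=3/5$. For very negative $h^*$, the binodal phases therefore lie in $C_2$.

At some $h^*$, both sets contain a binodal phase. Only regime (a) permits this, and Lemma 4 forces the types to be $A_j$ and $A_{j+1}$. Their number is $\binom{K+1}{j+1}=\binom{K+1}{\lfloor(K+1)/2\rfloor}$.

### The count $K^2$

Fix $K\ge2$, and take $\alpha=\beta+2$ with $\beta$ large. Let $C_1$ and $C_2$ consist of the compositions whose second largest density is at most $1/4$ and at least $1/4$, respectively. For large $h^*$, the binodal phases lie in $C_1$.

On the face $v=0$, Newton's identities give

$$
\phi=\frac\beta6-\beta\sum_{a<b<c}\rho_a\rho_b\rho_c+\sum_c\big(\rho_c^2-\rho_c\ln\rho_c\big).
$$

As $\beta\to\infty$, the maximizers on this face approach maximizers of the last sum among compositions with at most two nonzero densities. Along $(t,1-t)$, that sum is symmetric and has second derivative $4-1/(t(1-t))$, which is negative except at $t=1/2$. Its unique maximum is therefore at $t=1/2$. So for large $\beta$ and sufficiently negative $h^*$, the binodal phases lie in $C_2$.

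Since $\rho_+=1/2$, no phase has two high classes. A stable phase in $C_2$ thus has type $B_1$. We claim that, for large $\beta$, none lies in $C_1\cap C_2$.

Such a phase would have $y=1/4$, and $g(z)=g(y)$ would force $z\to3/4$ as $\beta\to\infty$. Its low densities are exponentially small by (9). Equation (B2) then gives $\beta v\to2\ln3-2>0$. However, (5) requires

$$
v\le\frac1{g'(y)}+\frac1{g'(z)}=\frac{2\big(\alpha-\beta(y+z)\big)-1/y-1/z}{g'(y)\,g'(z)}=O(\beta^{-2}),
$$

because the numerator is bounded and the denominator is asymptotic to $-\beta^2/4$. This contradiction proves the claim.

At some $h^*$, there is therefore a binodal phase of type $B_1$ in $C_2$, and one in $C_1$ that is not a permutation of it. Lemma 4 excludes type $A_0$ for the latter. By Theorem 1, it has type $A_1$, or possibly type $B_1$ when $K=2$. In either case, there are $K(K-1)+K=K^2$ binodal phases. $\square$
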